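\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\din}{\delta^{\rm in}}
\newcommand{\dout}{\delta^{\rm out}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Weighted Multiflows in Eulerian Directed Networks:\\
Group Labels and a Constant Number\\ of Flow Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a directed network whose terminals are represented by subtrees of a
tree $T$, and weight each path between terminals by the distance between the
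two subtrees. Hirai and Koichi proved that, under Eulerian conditions, some
multiflow of maximum weight is integer. Babenko and Karzanov found one by
logarithmically many rounds of maximum flow computations, with an overhead
bound of order at least $mn$ for $n$ vertices and $m$ arcs.

We strengthen this in two ways. First, we label the arcs by elements of a group
acting on $T$, so that the weight of a walk depends on its label. We prove
integrality and a min-max formula, and give a strongly polynomial algorithm for
finite $T$, provided that no group element exchanges two vertices of $T$. For
positive lengths this proviso is necessary. Second, we reduce the original
problem to six single-commodity flow computations and $O(m\log m)$ further
operations, for any number of terminals and any capacities.
\end{abstract}

\section{Introduction}

\subsection{Multiflows in directed networks}

We write $VG$ and $AG$ for the vertex and arc sets of a finite digraph $G$, and
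put $n:=|VG|$, $m:=|AG|$. Loops and parallel arcs are allowed, and isolated
vertices are ignored. The arcs entering and leaving $X\subseteq VG$ form the
sets $\din(X)$ and $\dout(X)$. For a function $f$ on the arcs, $f(A)$ is its sum
over $A$, and $\dv_f(v):=f(\dout(v))-f(\din(v))$. We say that $f$ is
\emph{Eulerian} at $v$ if $\dv_f(v)=0$.

A \emph{network} $\calN=(G,S,c)$ has \emph{terminals} $S\subseteq VG$ and
\emph{capacities} $c\colon AG\to\Z_+$; its other vertices are \emph{inner}. A
\emph{multiflow} $F$ puts amounts $F(P)\ge0$ on directed paths $P$ between
distinct terminals, loading each arc $a$ by at most $c(a)$. Given path weights
$\mu(P)$, we study the following problem.
\begin{description}
\item[($\mu$-MF)] \emph{Find a multiflow maximizing
$\val(F,\mu):=\sum_P\mu(P)F(P)$.}
\end{description}

When $\mu\equiv1$ and $c$ is Eulerian at the inner vertices, an integer optimum
exists by a theorem of Lomonosov and Frank (see~\cite{Fr}). Ibaraki, Karzanov
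and Nagamochi~\cite{IKN} gave a divide-and-conquer algorithm for this case and
for the more general locking problem. It was accelerated in~\cite{BK07}.

\subsection{Tree-induced weights}

Let $T$ be a tree with at least one edge. Each edge has two nonnegative lengths,
one for each direction, and $d(x,y)$ is the length of the path from $x$ to $y$.
The number of edges on this path is $\dist(x,y)$. We identify subtrees with
their vertex sets, and put $d(X,Y):=\min\{d(x,y)\colon x\in X,\ y\in Y\}$.

A \emph{realization} $\calR$ consists of such a tree and a nonempty subtree
$T_s$ for each $s\in S$. It gives a path from $s$ to $t$ the weight
$d(T_s,T_t)$. For inner vertices $v$ we set $T_v:=T$. A terminal $s$ is
\emph{linear} if $T_s$ is a path, possibly a single vertex, of zero length in one
direction. We call $\calN$ \emph{admissible} if $c$ is Eulerian at all vertices
other than the linear terminals.

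Let $MF(n,m)$ bound the time of a maximum flow computation with $O(n)$ vertices
and $O(m)$ arcs. Time bounds do not include the preprocessing of $\calR$, which
does not involve $G$.

\begin{theorem}[\cite{HK,BK}]\label{th:old}
For an admissible network, $\mu$-{\bf MF} has an integer optimal solution, and
one can be found in $O((MF(n,m)+mn)\log|S|+mn\log(n^2/m))$ time.
\end{theorem}

The integrality is due to Hirai and Koichi~\cite{HK}. The algorithm is the main
result of Babenko and Karzanov~\cite{BK}; we have quoted the sharper bound from
their last subsection. Hirai and Koichi also showed that every weight on
terminal pairs which has no realization leads to unbounded denominators, even in
networks that are Eulerian everywhere. To enlarge the class of weights, one must
therefore let $\mu(P)$ depend on more than the ends of $P$.

\subsection{Group labels}

Now allow $T$ to be infinite. Let $\Gamma$ be a group of length-preserving
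automorphisms of $T$, and let each arc $a$ have a \emph{label}
$\psi(a)\in\Gamma$. A directed walk $P$ with arcs $a_1,\dots,a_k$ has the label
$\psi(P):=\psi(a_1)\cdots\psi(a_k)$.

Multiflows now use \emph{routes} of two kinds. An \emph{open route} is a
directed walk $P$ from a terminal $s$ to a terminal $t$, possibly with $s=t$. A
\emph{circuit} is a closed directed walk $C$, taken up to cyclic shifts. Their
weights are
\[
 \mu(P):=d(T_s,\psi(P)T_t),\qquad \mu(C):=\inf_{x\in VT}d(x,\psi(C)x).
\]
Repeated arcs count with multiplicity in the capacity constraints. For
$\Gamma=\{1\}$, the \emph{unlabelled} case, this is the previous problem.

A \emph{location} is a map $\rho\colon VG\to VT$ with $\rho(v)\in T_v$ for all
$v$. Its cost is
\[
 \cost(\rho):=\sum_{a=(u,v)\in AG}c(a)\,d(\rho(u),\psi(a)\rho(v)).
\]
We call $\Gamma$ \emph{swap-free} if there are no $g\in\Gamma$ and distinct
$x,y\in VT$ with $gx=y$ and $gy=x$. For finite $T$ this means that $|\Gamma|$ is
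odd. Our first result extends Theorem~\ref{th:old} to such groups and shows
where the extension stops.

\begin{theorem}\label{th:group}
\begin{enumerate}
\item[\rm(i)] If $\Gamma$ is swap-free and $\calN$ is admissible, then
\[
 \max_F\val(F,\mu)=\min_\rho\cost(\rho),
\]
and the maximum is attained by an integer multiflow.
\item[\rm(ii)] If, in addition, $T$ is finite and the labels are given as
permutations of $VT$, then such a multiflow can be found in strongly polynomial
time.
\item[\rm(iii)] If an element of $\Gamma$ exchanges vertices $x,y$ with
$d(x,y)>0$, then in some labelled network on four vertices, Eulerian at all of
them, the integer optimum is half of the fractional one.
\end{enumerate}
\end{theorem}

Here are two special cases.

\smallskip\noindent\emph{Non-zero walks.} Let $\Gamma$ be any group without
elements of order two. It acts by left multiplication on the star with leaf set
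$\Gamma$. Take all lengths to be $\frac12$ and all $T_s$ to be $\{1\}$. Then in
an inner Eulerian digraph the maximum number of arc-disjoint directed trails $P$
with ends in $S$ and $\psi(P)\ne1$ equals the minimum of
\[
 \tfrac12|\din(X)\cup\dout(X)|+
 |\{a=(u,v)\colon u,v\in X,\ \rho(u)\ne\psi(a)\rho(v)\}|
\]
over $X\supseteq S$ and $\rho\colon X\to\Gamma$ with $\rho\equiv1$ on $S$. By the
example proving~(iii), this fails for every group with an element of order two.
The Lomonosov--Frank setting arises for $\Gamma=\Z$ and $\psi(u,v)=k(v)-k(u)$,
with $k\colon VG\to\Z$ injective. The closest earlier results, by Chudnovsky et
al.~\cite{CG} and Pap~\cite{Pap}, concern paths that may traverse arcs in either
direction.

\smallskip\noindent\emph{Circuits.} Let $S=\emptyset$, and let a free group act
on its Cayley tree with unit lengths. Then the largest total cyclically reduced
length of a decomposition of an Eulerian digraph into circuits equals the least
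total length of the reduced words $\rho(u)^{-1}\psi(a)\rho(v)$. This is in the
spirit of a theorem of de Graaf and Schrijver~\cite{GS} on undirected graphs on
surfaces.

\subsection{Running time}

Our second result concerns the original problem. By a min-cost flow computation
we mean one that also returns integer optimal potentials.

\begin{theorem}\label{th:fast}
For an admissible unlabelled network, an integer optimal solution to
$\mu$-{\bf MF} can be found
\begin{enumerate}
\item[\rm(a)] by two min-cost flow and four maximum flow computations in networks
with $O(m)$ arcs, plus $O(m\log m)$ operations; or
\item[\rm(b)] in $O(MF(n,m)\log|S|+m\log m)$ time.
\end{enumerate}
It is returned as one integer single-commodity flow in a digraph with $O(n)$
vertices and $O(m)$ arcs, every path decomposition of which yields an optimal
multiflow. An explicit solution with $O(m)$ paths can be listed in $O(mn)$
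additional time.
\end{theorem}

Both reductions are deterministic, combinatorial and strongly polynomial. For
capacities at most $U$, the flow algorithm of~\cite{vdB} turns~(b) into a
deterministic bound of $m^{1+o(1)}\log U$, and that of the recent
preprint~\cite{Wi} gives expected time $m\log^{O(1)}(nU)$. The bound of
Theorem~\ref{th:old} is at least $mn$ whatever flow algorithm is used. For
half-integer locking of a laminar family in undirected networks, a reduction to
maximum flow with polylogarithmic overhead appears in~\cite{PY}.

Section~\ref{sec:int} proves parts (i) and (iii) of Theorem~\ref{th:group}, and
Section~\ref{sec:alg} gives the algorithms. Locations are the dual objects
of~\cite{HK}. Partitioning along minimum cuts into two- and three-terminal
problems comes from~\cite{IKN,BK}; we make all the cuts at once. Other borrowed
tools are credited where they are used.

\section{Integrality}\label{sec:int}

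Except in Subsection~\ref{ss:swap}, $\Gamma$ is swap-free and $\calN$ is
admissible.

\subsection{Initial reductions}\label{ss:red}

No element of $\Gamma$ reverses an edge, so the edges of $T$ have a
$\Gamma$-invariant orientation. Replace each edge, oriented from $x$ to $y$, by a
path $x,x',y',y$. The middle edge inherits the two lengths, and the outer edges
get zero lengths. Call the old vertices \emph{major} and the new ones
\emph{minor}. Let $\pi$ be the contraction of the outer edges, and replace each
$T_v$ by $\pi^{-1}(T_v)$. The weights of routes do not change.

The vertices now have three \emph{types}: major, minor like $x'$, and minor like
$y'$. Adjacent vertices have different types, and $\Gamma$ preserves the types.
The action is still swap-free. Indeed, an element exchanging two minor vertices
exchanges two oriented edges of the old tree. It then exchanges their tails and
also their heads, and at least one of these pairs consists of distinct vertices.

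Next we treat the linear terminals, much as in~\cite{BK}. Let $\dv_c(s)\ne0$, and
let the original $T_s$ be a path of zero length from $x$ to $y$. If $\dv_c(s)<0$,
add a terminal $s^*$ and an arc $(s,s^*)$, and let $T_{s^*}$ be one minor vertex
of $\pi^{-1}(y)$. If $\dv_c(s)>0$, use an arc $(s^*,s)$ and a minor vertex of
$\pi^{-1}(x)$. The new arc has capacity $|\dv_c(s)|$ and label $1$.

Such an arc contributes zero to the cost of any location. It can occur only at
an end of an open route, and by the triangle inequality its removal does not
decrease the weight of the route. So a multiflow and a location of equal value
and cost in the new instance give such a pair in the old one, by the weak
duality in Lemma~\ref{lm:cert} below. We may thus replace admissibility by the
following conditions.
\begin{enumerate}
\item[(R1)] If $T_v$ contains a major vertex, it contains all its neighbours.
\item[(R2)] If $c$ is not Eulerian at $v$, then $T_v$ is a single minor vertex.
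\end{enumerate}

\subsection{Optimality certificate}

Fix a location $\rho$. For a route $P=(v_0,a_1,v_1,\dots,a_k,v_k)$ put
$x_j:=\psi(a_1)\cdots\psi(a_j)\rho(v_j)$. Joining consecutive $x_j$ by paths
gives a walk in $T$, the \emph{trace} of $P$. For a circuit we take the trace of
its infinite repetition.

A route is \emph{taut} if its trace has no edges, or if both of the following
hold:
\begin{itemize}
\item the trace never uses the same edge twice in succession;
\item for an open route from $s$ to $t$, the first edge of the trace leaves $T_s$
and the last one enters $\psi(P)T_t$.
\end{itemize}

\begin{lemma}\label{lm:cert}
Every multiflow $F$ satisfies $\val(F,\mu)\le\cost(\rho)$. Equality holds if $F$
saturates all arcs and uses only taut routes.
\end{lemma}

\begin{proof}
Put $L(P):=\sum_jd(x_{j-1},x_j)=\sum_jd(\rho(v_{j-1}),\psi(a_j)\rho(v_j))$. Then
$\mu(P)\le d(x_0,x_k)\le L(P)$. Also $\sum_PF(P)L(P)\le\cost(\rho)$, with equality
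when all arcs are saturated. It remains to show that $\mu(P)\ge L(P)$ for a taut
route whose trace has an edge. Such a trace is a simple path.

If $P$ is open, its trace meets $T_s$ and $\psi(P)T_t$ only at its respective
ends, so it lies on every path from the first subtree to the second. If $P$ is a
circuit with label $g$, then for all $x\in VT$ and $r\ge1$,
\[
 rL(P)=d(x_0,g^rx_0)\le d(x_0,x)+r\,d(x,gx)+d(x,x_0).
\]
Divide by $r$ and let $r\to\infty$.
\end{proof}

\subsection{Partitioning step}\label{ss:part}

Call a location \emph{minimal} if it minimizes the nonnegative integer
\[
 h(\rho):=\sum_{a=(u,v)\in AG}c(a)\dist(\rho(u),\psi(a)\rho(v)).
\]
Fix a minimal $\rho$. We shall decompose $c$ into taut routes with integer
multiplicities.

The neighbours of $\rho(v)$ in $T$ are the \emph{directions} at $v$, and they
form the set $D_v$. A direction outside $T_v$ is an \emph{exit} of $v$. Only
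terminals have exits. An arc $a=(u,v)$ is \emph{short} if
$\rho(u)=\psi(a)\rho(v)$, and \emph{long} otherwise. For a short arc, $\psi(a)$ is
a bijection from $D_v$ to $D_u$. These bijections and their inverses
\emph{transport} directions along short arcs.

Form a network $H$ from $G$ by adding a source $\alpha$ and a sink $\omega$, and
replacing each long arc $a=(u,v)$ by two \emph{stubs} of capacity $c(a)$. Each
stub $e$ gets a direction $\dir(e)$:
\begin{itemize}
\item the \emph{leaving} stub $(u,\omega)$ gets the direction from $\rho(u)$
towards $\psi(a)\rho(v)$;
\item the \emph{entering} stub $(\alpha,v)$ gets the direction from $\rho(v)$
towards $\psi(a)^{-1}\rho(u)$.
\end{itemize}
Vertices other than $\alpha,\omega$ are \emph{ordinary}.

Writing $0$ for $\rho(v)$, we view $D_v\cup\{0\}$ as a star with centre $0$. A
\emph{shift} $\sigma$ chooses for each ordinary $v$ an element
$\sigma(v)\in D_v\cup\{0\}$ that is not an exit. Put
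\[
 \Delta(\sigma):=\sum_{\text{short }a=(u,v)}c(a)\dist(\sigma(u),\psi(a)\sigma(v))
 +\sum_{\text{stubs }e\text{ at }v}c(e)\bigl(\dist(\sigma(v),\dir(e))-1\bigr).
\]

\begin{lemma}\label{lm:shift}
$\Delta(\sigma)\ge0$ for every shift $\sigma$.
\end{lemma}

\begin{proof}
The ends of a short arc are located at vertices of the same type, and all terms
of $\Delta(0)$ vanish. So we may treat the three types separately, and assume
that all vertices moved by $\sigma$ have locations of one type. The shift is
itself a location, and it suffices to prove
$h(\sigma)-h(\rho)\le\Delta(\sigma)$.

A short arc contributes equally to both sides. Consider a long arc spanning
distance $k$. If $k\ge2$, its two stub directions are at distance $k-2$ on the
spanned path. By the triangle inequality, its contribution to $h$ grows by at
most the sum of its two stub terms. If $k=1$, its ends have locations of
different types. Then at most one end moves, and the growth equals that sum.
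\end{proof}

Suppose that on a set $X$ of ordinary vertices the directions are numbered so
that transport preserves the numbers, and that direction $i$ is not an exit
anywhere in $X$. Let $c_i(X)$ be the total capacity of the stubs of direction $i$
at $X$. By (R2), $c$ is Eulerian on $X$. The shift equal to $i$ on $X$ and $0$
elsewhere has $\Delta=c(\dout_H(X))+c(\din_H(X))-2c_i(X)$. Hence
\begin{equation}\label{eq:cut}
 c_i(X)\le c(\dout_H(X))=c(\din_H(X)).
\end{equation}

The network $H$ falls into a \emph{minor part} and a \emph{major part},
according to the locations of its vertices. They share only $\alpha$ and
$\omega$. An $\alpha$--$\omega$ walk is \emph{good} if transport along it does not
carry the direction of its first stub to that of its last stub.

\subsection{Basic step: two directions}

Number the major neighbour of each minor vertex by $1$ and its minor neighbour
by $2$. Transport preserves these numbers.

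\begin{lemma}\label{lm:two}
On the minor part, one maximum flow computation gives nonnegative integer
functions $p_1,p_2$ with $p_1+p_2=c$ such that, for $\{i,j\}=\{1,2\}$:
\begin{enumerate}
\item[\rm(a)] $p_i$ vanishes on entering stubs of direction $j$ and on leaving
stubs of direction $i$;
\item[\rm(b)] at an ordinary vertex $v$, $\dv_{p_i}(v)>0$ only if $j$ is an exit,
and $\dv_{p_i}(v)<0$ only if $i$ is an exit.
\end{enumerate}
\end{lemma}

\begin{proof}
Merge $\alpha$ and $\omega$ into a vertex $z$. Add an arc $(z,v)$ whenever $2$ is
an exit of $v$, and an arc $(v,z)$ whenever $1$ is, both of infinite capacity. We
seek a circulation $p_1$, with $0\le p_1\le c$, that saturates the entering stubs
of direction $1$ and the leaving stubs of direction $2$, and vanishes on the
other stubs.

By Hoffman's circulation theorem, an integer one exists if, for each
$X\not\ni z$, the forced inflow is at most the permitted outflow, and the forced
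outflow is at most the permitted inflow. The first condition is trivial if $1$
is an exit somewhere in $X$, and otherwise it is \eqref{eq:cut} for $i=1$. The
second follows likewise with $i=2$.

Put $p_2:=c-p_1$. Property (b) for $p_2$ follows from that for $p_1$ wherever $c$
is Eulerian. At the other vertices both directions are exits, by (R2).
\end{proof}

\subsection{Basic step: a labelled star}

By (R1) and (R2), the major part has no exits and is Eulerian at its ordinary
vertices. We forget the tree and keep only the sets $D_v$, the transport
bijections and the stub directions. We call such a network a \emph{star system}.

\begin{lemma}\label{lm:star}
Suppose that a star system satisfies $\Delta\ge0$, and that transport around a
closed walk of short arcs, traversed in either direction, never exchanges two
distinct directions. Then $c$ is a sum of good walks and closed directed walks
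with nonnegative integer multiplicities.
\end{lemma}

\begin{proof}
Replace each arc $a$ by $c(a)$ copies of capacity one.

\smallskip\emph{Reducing the degrees.} Let an ordinary vertex $v$ have indegree
$k\ge3$. Replace it by a digraph with $k$ input and $k$ output vertices, the
\emph{ports}, each taking over one arc end at $v$. Choose this digraph so that
every new vertex has equal indegree and outdegree, at most two, and every
bijection from inputs to outputs is realized by arc-disjoint paths. A sorting
network will do, with its comparators as vertices. The new vertices get the
direction set $D_v$, and the new arcs get the identity transport.

To see that $\Delta\ge0$ persists, take a shift of the new system, with values
$z_i$ at the ports. There are an $x\in D_v\cup\{0\}$ and a bijection from inputs
to outputs such that
\[
 \dist(z_i,z_j)=\dist(z_i,x)+\dist(x,z_j)\quad\text{for all matched }i,j.
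\]
Indeed, if some direction occurs at more than $k$ ports, take it as $x$, and
match each port with another value to a port with value $x$. Otherwise take
$x=0$; by Hall's theorem there is a bijection that never matches two equal
nonzero values. So the new arcs contribute at least $\sum_i\dist(z_i,x)$ to
$\Delta$. By the triangle inequality, giving $v$ the value $x$ yields a shift of
the old system with no larger $\Delta$.

We may therefore assume that all ordinary vertices have indegree at most two. We
use induction on the number of those with indegree two. If there are none, the
system consists of cycles and $\alpha$--$\omega$ paths that share no ordinary
vertex. Each path is good, since otherwise transporting its stub direction along
it gives a shift with $\Delta=-2$.

\smallskip\emph{Splitting a vertex.} Let $v$ have indegree two. Detach it into
four vertices of degree one, with $v_1,v_4$ taking the entering arcs and
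$v_2,v_3$ the leaving ones. For $z\in(D_v\cup\{0\})^4$, let $\varphi(z)$ be the
least value of $\Delta$ on the shifts of the detached system with
$\sigma(v_i)=z_i$. Then
\begin{equation}\label{eq:lip}
 \varphi(x,x,x,x)\ge0,\qquad
 |\varphi(z)-\varphi(z')|\le\sum\nolimits_i\dist(z_i,z_i').
\end{equation}
Modulo two, $\Delta(\sigma)$ is the sum of the degrees of the vertices where
$\sigma\ne0$. So $\varphi(z)$ has the parity of the number of nonzero entries of
$z$.

We use the operations of $k$-submodularity; cf.~\cite{IWY}. They are symmetric
and satisfy $x\sqcap x=x\sqcup x=x$, $x\sqcap0=0$, $x\sqcup0=x$, and
$x\sqcap y=x\sqcup y=0$ for distinct nonzero $x,y$. In a star,
\begin{equation}\label{eq:sub}
 \dist(x,y)+\dist(x',y')\ge
 \dist(x\sqcap x',y\sqcap y')+\dist(x\sqcup x',y\sqcup y').
\end{equation}
(The right side is twice the distance between the midpoints of $[x,x']$ and
$[y,y']$, and distance in a tree is convex.) Applying \eqref{eq:sub} to each term
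gives
$\Delta(\sigma)+\Delta(\tau)\ge\Delta(\sigma\sqcap\tau)+\Delta(\sigma\sqcup\tau)$,
and hence the same inequality for $\varphi$.

There are two ways to split $v$ into vertices of indegree and outdegree one.
They correspond to the pairings $12|34$ and $13|24$. Both preserve the hypothesis
on transport, so we are done by induction if one of them preserves $\Delta\ge0$.
Suppose that neither does. Then $\varphi$ is negative on some
\[
 z=(x,x,y,y)\qquad\text{and}\qquad z'=(x',y',x',y').
\]
Choose each with as few nonzero entries as possible. By \eqref{eq:lip}, $x\ne y$
and $x'\ne y'$. By parity, $\varphi(z),\varphi(z')\le-2$, so
\begin{equation}\label{eq:four}
 \varphi(z\sqcap z')+\varphi(z\sqcup z')\le-4.
\end{equation}
If $z$ has no zero entry, its choice gives $\varphi(x,x,0,0)\ge0$. Similarly
$\varphi(0,y',0,y')\ge0$ if $z'$ has none. By \eqref{eq:lip},
\begin{equation}\label{eq:min}
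 \varphi(x,x,0,y)\ge-1\ \text{ if }x,y\ne0;\qquad
 \varphi(x',y',0,y')\ge-1\ \text{ if }x',y'\ne0.
\end{equation}
The rest of the argument does not use the orientations of arcs, so we may
renumber the $v_i$ in any way that preserves the set of the two pairings.

\smallskip\emph{Case 1: both $z$ and $z'$ have zero entries.} We may assume
$y=y'=0$. If $x=x'$, the vectors in \eqref{eq:four} are $(x,0,0,0)$ and
$(x,x,x,0)$. Otherwise they are $(0,0,0,0)$ and $(0,x,x',0)$. In both cases
\eqref{eq:lip} shows that the sum is at least $-2$, a contradiction.

\smallskip\emph{Case 2: exactly one of them has zero entries.} We may assume
$y'=0$ and $x'\ne y$. If $x'=x$, the vectors are $(x,0,0,0)$ and $(x,x,0,y)$.
Otherwise they are $(0,0,0,0)$ and $(0,x,0,y)$. By \eqref{eq:lip} and
\eqref{eq:min}, the sum is again at least $-2$.

\smallskip\emph{Case 3: neither has zero entries.} Now $z\sqcap z'=z\sqcup z'$,
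and this vector has $|\{x,y\}\cap\{x',y'\}|$ nonzero entries. By \eqref{eq:lip}
and \eqref{eq:four} there must be two. So we may assume $x'=x$ and $y'=y$, and
the vector is $(x,0,0,y)$.

Let $\sigma,\tau$ attain $\varphi(z),\varphi(z')$, and put
$\eta:=\sigma\sqcup\tau$. Both $\Delta(\sigma\sqcap\tau)$ and $\Delta(\eta)$ are at
least $-2$. Hence $\Delta(\eta)=-2$, and \eqref{eq:sub} is an equality for every
term of $\Delta$.

Call $u$ a \emph{conflict} vertex if $\sigma(u),\tau(u)$ are distinct and
nonzero; $v_2$ and $v_3$ are examples. Take an arc at a conflict vertex $u$. Let
$p,p'$ be the values of $\sigma,\tau$ at its other end, transported to $u$; for a
stub, both are its direction. The equality reads
\[
 \dist(\sigma(u),p)+\dist(\tau(u),p')=\dist(0,p\sqcap p')+\dist(0,p\sqcup p').
\]
If the other end is a conflict vertex, the right side is zero, so $p=\sigma(u)$
and $p'=\tau(u)$. Otherwise there are three possibilities. The case $p=p'=0$
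violates the equality. If only one of $p,p'$ is nonzero, it must equal the
corresponding value at $u$. If $p=p'\ne0$, it must equal one of the two values at
$u$. So whenever the other end is not a conflict vertex,
\begin{equation}\label{eq:bd}
 p\sqcup p'\in\{\sigma(u),\tau(u)\}.
\end{equation}

Let $K$ be the weak component containing $v_2$ of the subgraph induced by the
conflict vertices. If $v_3\in K$, transport along a path in $K$ carries
$(\sigma(v_2),\tau(v_2))=(x,y)$ to $(\sigma(v_3),\tau(v_3))=(y,x)$. Before the
detachment this path was a closed walk, contrary to the hypothesis.

So $v_3\notin K$. Let $\sigma'$ and $\tau'$ agree with $\sigma$ and $\tau$,
respectively, on $K$, and with $\eta$ elsewhere. On an arc inside $K$, the
distances given by $\sigma',\tau',\eta$ are all zero. On an arc or stub with just
one end in $K$ they are $0,2,1$ or $2,0,1$, by \eqref{eq:bd}. Therefore
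$\Delta(\sigma')+\Delta(\tau')=2\Delta(\eta)=-4$. But on $v_1,\dots,v_4$ these
shifts take the values $(x,x,0,y)$ and $(x,y,0,y)$, which contradicts
\eqref{eq:min}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:group}(i)]
Transport around a closed walk is the action of an element of $\Gamma$. By
swap-freeness and Lemma~\ref{lm:shift}, we can therefore apply
Lemma~\ref{lm:star} to the major part. In the minor part, decompose each $p_i$
into cycles and paths leading from positive to negative divergence. For each
long arc $a$, join the $c(a)$ walks that end with its leaving stub, in any order,
to the $c(a)$ walks that begin with its entering stub. This decomposes $c$ into
open routes and circuits of $G$.

Between consecutive long arcs a route follows a good walk, so its trace does not
turn back. Consider an open route that contains a long arc. By
Lemma~\ref{lm:two}, the leaving stub of its first long arc points to an exit of
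its first vertex. Likewise, the entering stub of its last long arc points to an
exit of its last vertex. Thus all routes are taut, and Lemma~\ref{lm:cert}
applies.
\end{proof}

\subsection{Groups with a swap}\label{ss:swap}

We prove Theorem~\ref{th:group}(iii). Let $g$ exchange $x$ and $y$, so that
$\ell:=d(x,y)=d(y,x)>0$. Take terminals $s,t$ with $T_s=\{x\}$ and $T_t=\{y\}$,
and inner vertices $u,v$. Take the arcs $(s,u),(t,u),(v,s),(v,t)$ with label $1$,
and two arcs $(u,v)$ with labels $1$ and $g$. All capacities are one.

Every circuit meets a terminal, and cutting a route at terminals does not
decrease the total weight. So only open routes with three arcs matter. Four of
them have weight $\ell$: those from $s$ to $t$ and from $t$ to $s$ with label
$1$, and those from $s$ to $s$ and from $t$ to $t$ with label $g$. The others
have weight zero. Any two of the four share an arc, so the integer optimum is
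$\ell$. Each arc lies on exactly two of them, so the fractional optimum is
$2\ell$. \qed

\section{Algorithm}\label{sec:alg}

Until Subsection~\ref{ss:lab} the network is unlabelled. By
\cite[Section~2.1]{BK} we may assume $|VT|=O(|S|^2)$. Before the reductions of
Subsection~\ref{ss:red}, expand each vertex of degree above three into a tree of
zero-length edges, so that all degrees become at most three. Let $\pi$ contract
these trees as well, and let $N$ be the final number of vertices of $T$. We root
$T$ and tabulate $\calR$ so that ancestor queries and the test $x\in T_v$ take
constant time.

It remains to find a minimal location and to decompose the major part quickly.

\subsection{Finding a minimal location}\label{ss:loc}

The description of optimal locations by minimum cuts is classical; see~\cite{Ko}.
We need the following form of it. Put $w(X):=c(\din_G(X))+c(\dout_G(X))$. For
$A\subseteq VT$, an \emph{$A$-set} is a subset of $VG$ that contains every $v$
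with $T_v\subseteq A$ and no $v$ with $T_v\cap A=\emptyset$. It is \emph{optimal}
if it minimizes $w$ among the $A$-sets.

Let $A\subseteq B$, let $X$ be an optimal $A$-set, and let $Y$ be an optimal
$B$-set. Then $X\cap Y$ is an $A$-set and $X\cup Y$ is a $B$-set, and both are
optimal because $w$ is submodular. In particular, there is a smallest optimal
$A$-set $X(A)$. The complement of an optimal $B$-set is an optimal $(VT-B)$-set.
So for every optimal $B$-set $Y$,
\begin{equation}\label{eq:mono}
 A\subseteq B\ \Rightarrow\ X(A)\subseteq Y,\qquad
 A\cap B=\emptyset\ \Rightarrow\ X(A)\cap Y=\emptyset.
\end{equation}

Let $B_x$ consist of $x$ and its descendants. By \eqref{eq:mono}, the vertices
$x$ with $v\in X(B_x)$ form a path from the root. Let $\rho^*(v)$ be its last
vertex. This path contains the top vertex of $T_v$, and $T_v$ meets
$B_{\rho^*(v)}$. Hence $\rho^*(v)\in T_v$.

For any location $\rho$, the set $\rho^{-1}(B_x)$ is a $B_x$-set, and
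$h(\rho)=\sum_xw(\rho^{-1}(B_x))$. For $\rho^*$ these sets are the $X(B_x)$, so
$\rho^*$ is minimal. So far we have not used the bound on the degrees.

\begin{lemma}\label{lm:loc}
A minimal location can be found by two min-cost flow computations with $O(m)$
arcs and $O(m\log m)$ further operations. It can also be found in
$O(MF(n,m)\log N)$ time.
\end{lemma}

\begin{proof}
Identify $VT$ with $\{1,\dots,N\}$ in depth-first preorder, so that each $B_x$ is
an interval $[x,x^+]$. First find an integer function $\lambda$ minimizing
\begin{equation}\label{eq:lp1}
 \sum_{a=(u,v)}c(a)|\lambda(u)-\lambda(v)|
 \quad\text{subject to}\quad\min T_v\le\lambda(v)\le\max T_v.
\end{equation}
Put $Y_j:=\{v\colon\lambda(v)\le j\}$ for $0\le j\le N$. The constraints say that
each $Y_j$ is a $[1,j]$-set, and the objective is $\sum_jw(Y_j)$. The sets
$X([1,j])$ are nested, so they define a feasible solution. Hence, for an optimal
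$\lambda$, every $Y_j$ is optimal.

By \eqref{eq:mono}, $X(B_x)\subseteq Y_{x^+}-Y_{x-1}$. Taking $x=\rho^*(v)$ shows
that $\rho^*(v)$ lies on the path from the root to $\lambda(v)$. So it suffices to
minimize $h$ over the locations with this property.

Such a location is determined by the depths $t(v)$ of the vertices $\rho(v)$.
Each $t(v)$ ranges over an interval, which starts at the depth of the top of
$T_v$ and whose other end is found by binary search. For $a=(u,v)$, let $L_a$ be
the depth of the lowest common ancestor of $\lambda(u)$ and $\lambda(v)$. Then
\[
 \dist(\rho(u),\rho(v))=t(u)+t(v)-2\min\{t(u),t(v),L_a\}.
\]
Thus, with $t$ in the given intervals, we minimize
\begin{equation}\label{eq:lp2}
 \sum_{a=(u,v)}c(a)\bigl(t(u)+t(v)-2y(a)\bigr)
 \quad\text{subject to}\quad y(a)\le t(u),\,t(v),\,L_a.
\end{equation}
Every constraint bounds a variable or a difference of two variables by an
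integer. So \eqref{eq:lp2} is the dual of a min-cost flow problem with $O(m)$
arcs, and integer optimal potentials solve it. Problem \eqref{eq:lp1} has the
same form, with all $L_a=N$.

For the second bound we bisect $T$, as in~\cite{IKN,BK}. Maintain a partition of
$T$ into subtrees, knowing for each $v$ which of them contains $\rho^*(v)$. In
each nontrivial piece $T'$ choose an edge, from some $x$ to its parent, with at
most three quarters of $T'$ on either side. Membership in $X(B_x)$ is already
known for the vertices located outside $T'$. Contract these vertices, and those
prescribed by the definition of a $B_x$-set, into a source and a sink. The
smallest minimum cut then gives $X(B_x)$.

Each arc matters for at most two pieces. So all cut problems of one round can be
merged into a network with $O(n)$ vertices and $O(m)$ arcs. There are
$O(\log N)$ rounds.
\end{proof}

\subsection{Linking flows}

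In this subsection and the next, a \emph{flow} is a nonnegative integer function
on the arcs of a digraph that is Eulerian everywhere except at sources (which
have no entering arcs) and sinks (which have no leaving arcs). The first lemma
is the dynamic-tree flow decomposition of Sleator and Tarjan~\cite{ST}, with
attention paid to the order in which arcs are used.

\begin{lemma}\label{lm:ext}
Let $f$ be a flow in a digraph with $M$ arcs, and let $E$ be a set of arcs leaving
sources. Order the leaving arcs at every other vertex. In $O(M\log M)$ operations
one can find a flow $y\le f$ such that:
\begin{enumerate}
\item[\rm(a)] $y=f$ on $E$, and $y$ is positive only on arcs reachable from $E$;
\item[\rm(b)] if $y$ is positive on an arc leaving a vertex that is not a source,
then $y=f$ on all earlier arcs leaving that vertex.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the arcs of $E$ a new common tail $s$, and start with $y=0$. The
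\emph{current} arc of a vertex is its first leaving arc with $f-y>0$. Keep some of
the current arcs in a forest directed towards its roots.

While $s$ has a current arc, find the root $z$ of its tree. If $z$ is a sink,
increase $y$ along the tree path from $s$ to $z$. Otherwise $z$ has a current arc
$(z,v)$, because $f-y$ is a flow. If $v$ is in another tree, add this arc to the
forest. If not, increase $y$ along the cycle that it closes. Each increase is by
the least value of $f-y$ on the path or cycle, and exhausted arcs are cut from
the forest.

Only current arcs reachable from $s$ are ever used, which gives (a) and (b). Each
increase exhausts an arc, and each arc is added and cut at most once. So there
are $O(M)$ operations on dynamic trees, each of amortized cost $O(\log M)$.
\end{proof}

In particular, we can split off the part of a flow that starts with given source
arcs or, after reversing all arcs, the part that ends with given sink arcs.

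The next lemma is a capacitated form of Pym's linkage theorem~\cite{Pym} in which
several flows are kept apart. The construction follows the proposal method for
stable matchings. See~\cite{Fl} for the connection with linkages, and~\cite{DM}
for the use of dynamic trees in stable allocation.

\begin{lemma}\label{lm:link}
Let $q,b_1,b_2,b_3$ be $\alpha$--$\omega$ flows in the major part of $H$, and let
$b:=b_1+b_2+b_3$. In $O(m\log m)$ operations one can find $\alpha$--$\omega$ flows
$q'$ and $b_j'\le b_j$ such that, with $f:=q'+b_1'+b_2'+b_3'$:
\begin{enumerate}
\item[\rm(a)] $q'=q$ on the entering stubs;
\item[\rm(b)] $f\ge b$ on the leaving stubs;
\item[\rm(c)] $f\le\max\{q,b\}$ on every arc.
\end{enumerate}
\end{lemma}

\begin{proof}
Take copies $v_0,v_1,v_2,v_3$ of each vertex $v$, including $\alpha$ and
$\omega$. For each arc $a=(u,v)$ take new vertices $a_1,a_2,a_3$ and the paths
\[
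 u_0\to a_1\to a_2\to a_3\to v_0\ \text{ carrying }q(a),\qquad
 v_j\to a_j\to u_j\ \text{ carrying }b_j(a),
\]
where $j=1,2,3$. This is a flow with sources
$\alpha_0,\omega_1,\omega_2,\omega_3$. At $a_j$ put the arc $(a_j,u_j)$ first.
Apply Lemma~\ref{lm:ext} to the arcs leaving $\alpha_0$, obtaining $y$.

For an arc $a=(u,v)$, let $y_0,y_1,y_2,y_3$ be the successive values of $y$ on the
path from $u_0$ to $v_0$. Put $\beta_j:=y(v_j,a_j)$ and $\gamma_j:=y(a_j,u_j)$. We
suppress the argument $a$. Conservation at $a_j$ and the order of arcs give
\begin{equation}\label{eq:pri}
 y_{j-1}-y_j=\gamma_j-\beta_j,\qquad y_j>0\ \Rightarrow\ \gamma_j=b_j.
\end{equation}
Since $\beta_j\le b_j$, it follows that $y_0\ge y_1\ge y_2\ge y_3$.

Now form a second digraph on the vertices $v_0,\dots,v_3$. For each $a=(u,v)$ and
$j=1,2,3$ it has the following copies of $a$, with the indicated values:
\[
 (u_0,v_0)\colon\ y_3,\qquad (u_0,v_j)\colon\ y_{j-1}-y_j,\qquad
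 (u_j,v_j)\colon\ b_j-\gamma_j.
\]
These copies take $y_0$ out of $u_0$ and bring $y_3$ into $v_0$. They take
$b_j-\gamma_j$ out of $u_j$ and bring $b_j-\beta_j$ into $v_j$. For an ordinary
$v$, conservation of $y$ says that $y_0(\dout(v))=y_3(\din(v))$ and
$\gamma_j(\dout(v))=\beta_j(\din(v))$. So the values form a flow from the copies
of $\alpha$ to the copies of $\omega$.

For $j=1,2,3$, split off the part that starts at $\alpha_j$. It can use only arcs
of the form $(u_j,v_j)$, so its projection $b_j'$ to $H$ is at most $b_j$. Let $q'$
be the projection of what remains. Then
\[
 f=y_0+\sum\nolimits_j(b_j-\gamma_j)=y_3+\sum\nolimits_j(b_j-\beta_j).
\]
On an entering stub $q'=y_0=q$, which is (a). On a leaving stub all $\beta_j$
vanish, which gives (b). If $\gamma_j=b_j$ for all $j$, then $f=y_0\le q$.
Otherwise some $y_j$ with $j\ge1$ vanishes, by \eqref{eq:pri}. Then $y_3=0$ and
$f\le b$. This proves (c).
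\end{proof}

\subsection{Basic step: three directions}

Give the neighbours of each major vertex distinct numbers from $\{1,2,3\}$. Short
arcs join vertices with the same location, so \eqref{eq:cut} can be checked for
each location separately. It is trivial where direction $i$ is missing. Hence it
holds for all $i$ and all sets $X$ of ordinary vertices of the major part.

\begin{lemma}\label{lm:three}
On the major part, three maximum flow computations and $O(m\log m)$ further
operations give $\alpha$--$\omega$ flows $p_1,p_2,p_3$ with sum $c$ such that:
\begin{enumerate}
\item[\rm(A)] $p_i$ vanishes on the entering stubs of directions other than $i$;
\item[\rm(B)] $p_i$ vanishes on the leaving stubs of direction $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Splitting $c$ according to the entering stubs gives (A). For $i=1,2,3$ in turn, we
establish (B) for $p_i$ without destroying it for any other $p_j$.

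Compute a flow $q\le c$ that saturates the entering stubs of direction $i$, and
vanishes on the other entering stubs and on the leaving stubs of direction $i$.
It exists by \eqref{eq:cut} and the max-flow min-cut theorem. For each $j$, let
$b_j\le p_j$ be the part of $p_j$ that ends with leaving stubs of directions other
than $i$. Apply Lemma~\ref{lm:link}.

The resulting flow $f$ is at most $c$ and vanishes on the leaving stubs of
direction $i$. It saturates all other leaving stubs, and also the entering stubs
of direction $i$. So we can split $c-f$ into two flows $r_j$, $j\ne i$, where $r_j$
starts with stubs of direction $j$ and ends with stubs of direction $i$. Set
\[
 p_i:=q'+b_i',\qquad p_j:=b_j'+r_j\quad(j\ne i).
\]
The sum is still $c$, property (A) is preserved, and $p_i$ satisfies (B). For
$j\ne i$, the new $p_j$ is at most the old one on the leaving stubs of direction
$j$.
\end{proof}

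By (A) and (B), every $\alpha$--$\omega$ path in the support of a $p_i$ is good.
So this lemma takes the place of Lemma~\ref{lm:star}.

\subsection{Complexity}

We finish the proof of Theorem~\ref{th:fast}. Find a minimal location by
Lemma~\ref{lm:loc}, construct $H$, and apply Lemmas~\ref{lm:two}
and~\ref{lm:three}. After the location is known, this takes four maximum flow
computations and $O(m\log m)$ operations. Since $\log N=O(\log|S|)$, both bounds
follow.

To write down the answer, put $p_3:=0$ on the minor part, and take the vertex set
$VG\times\{1,2,3\}$. A short arc $a=(u,v)$ gives the arcs $((u,i),(v,i))$, with
values $p_i(a)$. A long arc $(u,v)$, whose entering stub has direction $j$ and
whose leaving stub is $e$, gives the arcs $((u,i),(v,j))$, with values $p_i(e)$.

Decompose this function into cycles and paths leading from positive to negative
divergence. Any such decomposition amounts to decomposing the $p_i$ and joining
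the pieces as in the proof of Theorem~\ref{th:group}(i). It therefore projects to
taut routes that saturate all arcs. Discarding the routes of zero weight and the
arcs at the terminals $s^*$ gives an optimal multiflow. The standard
decomposition is integer, has $O(m)$ paths and takes $O(mn)$ time. \qed

\subsection{Labelled networks}\label{ss:lab}

Finally, we prove Theorem~\ref{th:group}(ii), using only the reductions of
Subsection~\ref{ss:red}. This algorithm is not purely combinatorial. It relies on
Tardos's theorem~\cite{Ta} that linear programs with a $\{0,\pm1\}$ constraint
matrix are solvable in strongly polynomial time. Rounding down counts as an
arithmetic operation.

\smallskip\emph{The location.} The group $\Gamma$ is finite and reverses no edge,
so it fixes a central vertex of $T$. Take this vertex as the root. For the
analysis, consider the unlabelled network on $\Gamma\times VG$ with arcs
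$((g,u),(g\psi(a),v))$ of capacity $c(a)$, for $a=(u,v)$, and with the subtree
$gT_v$ at $(g,v)$.

Its sets $X(B_x)$ are unique, so the location $\rho^*$ of
Subsection~\ref{ss:loc} commutes with the left action of $\Gamma$. That is,
$\rho^*(g,v)=g\rho(v)$ for some location $\rho$ of $G$. Every location of $G$
lifts in this way, with $h$ multiplied by $|\Gamma|$. Hence $\rho$ is minimal.

To compute $\rho$, take the undirected graph on $VG\times VT$ in which
$(u,\psi(a)x)$ and $(v,x)$ are joined by an edge of capacity $c(a)$, for all
$a=(u,v)$ and $x$. Consider the sets $Z$ that contain all $(v,x)$ with
$T_v\subseteq B_x$ and no $(v,x)$ with $T_v\cap B_x=\emptyset$. Each of them gives
the $B_x$-sets
\[
 \{(g,v)\colon(v,g^{-1}x)\in Z\},\qquad x\in VT,
\]
whose $w$-values add up to $|\Gamma|$ times the cut capacity of $Z$. For
$Z=\{(v,x)\colon\rho(v)\in B_x\}$ these are the sets $X(B_x)$. So this $Z$ is the
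smallest set of minimum cut capacity, and one maximum flow computation finds it.

\smallskip\emph{The decomposition.} The minor part is handled by
Lemma~\ref{lm:two}. For a star system, introduce a variable $p(a,x)\ge0$ for each
arc $a$ and each direction $x$ at an ordinary end of $a$. The directions at the
two ends of a short arc are identified by transport. Impose flow conservation at
every pair $(v,x)$, and require $\sum_xp(a,x)\le c(a)$. Also require
$p(e,\dir(e))=c(e)$ on entering stubs and $p(e,\dir(e))=0$ on leaving stubs.

Path decomposition of a solution gives polynomially many good walks of
polynomial length. They saturate the entering stubs, and hence also the leaving
ones. The rest of $c$ is a circulation, which we decompose into cycles. By the
triangle inequality, each good or closed walk makes a nonnegative contribution to
$\Delta$. Thus feasibility of the linear system implies $\Delta\ge0$. The converse
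follows from Lemma~\ref{lm:star}.

Solve the system for the major part, and keep the integer parts of the
multiplicities of these walks and cycles. The remaining capacities are integer
and polynomially bounded. They are a nonnegative combination of good and closed
walks, so they are Eulerian and satisfy $\Delta\ge0$. Now follow the proof of
Lemma~\ref{lm:star} for this remainder. The expansion into unit arcs and sorting
networks has polynomial size. At each vertex of indegree two, the linear system
decides which splitting preserves $\Delta\ge0$.

We obtain polynomially many weighted walks of polynomial length. It remains to
join them across the long arcs. Regard each walk as one arc of an auxiliary
digraph whose vertices are the long arcs and separate start and end copies of the
terminals. A path and cycle decomposition of the resulting integer flow performs
the joining in strongly polynomial time. \qed

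\end{document}
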